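# SpotCheck: A Normal Form for Certifiably Robust Attribution of General Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution method certifiably detects attacks if, whenever changing at most $T$ of the $d$ input features changes the prediction, its $e$ reported features include a modified one. Wang and Jia obtained such certificates for random subspace ensembles and asked what is possible for general models. For independent features, we characterize what any model and any deterministic attribution method can achieve. 1) At every budget, certified detection is equivalent to robust classification with *spot checks*: the clean label can be recovered from the attacked input by reading $O(e^2)$ clean features. This number does not depend on $T$ or $d$, and the budget shrinks by a factor $\mathrm{poly}(e,\log d)$. 2) Once $T\gg\sqrt d+e\log d$, the model must agree with a decision tree of depth $O(e^2)$ on nearly all certified inputs. 3) The threshold $\sqrt d$ and the exponent 2 are optimal, and both results fail under arbitrary dependence. The main new tool is a decoupling inequality for maxima of Lipschitz functions.

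## 1 Introduction

Certified defenses such as randomized ablation (Levine & Feizi, 2020) keep a prediction fixed under small attacks. When a larger attack succeeds, one would like the explanation to expose it. However, an attacker can target the explanation too (Zhang et al., 2020). Wang & Jia (2026) proposed EnsembleSHAP, which certifies for individual inputs that some modified features will be reported. It applies to random subspace ensembles, and its authors list provably secure attribution for general models as future work.

This raises two questions. First, which mechanisms can produce such a guarantee? Second, can detection continue where robustness stops? With independent features, no balanced classifier is robust to much more than $\sqrt d$ changes (Mahloujifar et al., 2019). Detection has no such barrier: a decision tree that reports its path exposes successful attacks of every size.

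**Our contributions.** There is a simple way to obtain certified detection. A robust procedure decides which feature to read next, the prediction is made after a few reads, and the features read are reported. We prove that, for independent features and up to polynomial losses, every certified attribution method can be put in this form (Theorem 1). Beyond the $\sqrt d$ barrier the robust procedure contributes nothing, and a plain decision tree remains (Theorem 2). So if a model is far from shallow trees, then no short explanation protects it: a constant fraction of its inputs have attacks of size $O(\sqrt d)$ that the explanation misses completely.

## 2 Background and Related Work

### 2.1 Certified Detection

Tramèr (2022) showed that a certified detector of adversarial *inputs* yields a computationally inefficient robust classifier at half the radius. The same statement is false for detecting adversarial *features*: the classifier $x\mapsto x_1$ has a perfect explanation and no robustness. Theorem 1 shows that $O(e^2)$ trusted reads close this gap. Its normal form is an adaptive, robust version of the select-then-predict models of Lei et al. (2016).

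### 2.2 Certificates and Decision Trees

Against an unlimited attacker, a certified explanation is essentially a certificate in the sense of query complexity. Smyth (2002) proved that short certificates on almost all inputs give an approximating shallow tree. His proof uses the dual van den Berg–Kesten–Reimer (BKR) inequality (Kahn et al., 2011), and Blanc et al. (2021) applied his theorem to explanations. The recent proof of the Aaronson–Ambainis conjecture works with fractional certificates (Turturean, 2026; Blanc et al., 2026). Two-sided fractional certificates of small $\ell_1$ cost are now known to give high-confidence trees (arXiv:2612.10644).

**Limitations of existing results.** With budget $T$, an explanation constrains only a small Hamming ball. Viewed as a fractional certificate, it has cost $e+d/T$, so bounds in terms of cost grow with $d$ unless $T=\Omega(d)$. The methods of the last paper might give another route to Theorem 2. Below $\sqrt d$, however, no conclusion about plain trees is true (Section 5), and we know of no earlier structure theorem for that range.

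## 3 Algorithm Design

### 3.1 Problem Formulation

Inputs lie in a finite set $\Omega=\Omega_1\times\dots\times\Omega_d$ with $d\ge2$. Clean inputs follow a product distribution $\mu$ unless stated otherwise. We write $x\ominus x'$ for the set of features where $x$ and $x'$ differ, and $\mathcal B(x,T)$ for the Hamming ball. Distances and Lipschitz constants refer to the Hamming metric. Throughout, $e$ and $T$ are positive integers, and
$$L=2+\ln d .$$

A *model* is any map $f$ from $\Omega$ to a finite label set. An *attribution method* is any map $E$ with $E(x)\subseteq[d]$ and $|E(x)|\le e$. An input $x$ is **certified** at budget $T$ if
$$E(x')\cap(x\ominus x')\neq\emptyset\qquad\text{for all }x'\in\mathcal B(x,T)\text{ with }f(x')\ne f(x).$$
In the notation of Wang & Jia (2026), this is $\mathcal D(x,T)\ge1$, their weakest nontrivial guarantee. Let $X$ be the set of certified inputs, and let $X_c=X\cap f^{-1}(c)$. We make no assumption on $\mu(X)$.

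A *pattern* $P$ assigns values to a set of features $\operatorname{supp}P$, whose size is the *width* of $P$. We also use $P$ for the set of matching inputs. For a pattern $\ell$, the product distribution $\mu_\ell$ fixes the features of $\ell$ and samples the others from $\mu$.

### 3.2 Design Goal

A **spot-check classifier** with $w$ checks assigns to every $u\in\Omega$ a decision tree $\tau_u$ of depth at most $w$. The possibly attacked input $u$ selects the tree, and the tree reads the clean input $x$.

The classifier **recovers** $y$ from $x$ at radius $r$ if $\tau_u(x)=y$ for all $u\in\mathcal B(x,r)$. It does so **stably** if all these trees also read the same features of $x$.

Any $(f,E)$ gives a naive spot-check classifier. Check the features in $E(u)$, correct the wrong ones, and repeat. Stop when a round finds no error or after $r$ rounds, and output $f$ of the corrected input. For $r\le T$, this recovers $f(x)$ from every certified $x$ with $er$ checks. Our goal is to remove the factor $r$.

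### 3.3 Our Design

Assume two labels $0,1$. We define the *evidence against label $c$* by
$$g_c(z,u)=\max_{P\ni z,\ \mathrm{width}(P)\le e}\ \min\Big\{1,\frac{\operatorname{dist}(u,X_c\cap P)}{T}\Big\},$$
where $\operatorname{dist}(u,\emptyset)=\infty$. It is large when a few features of $z$ rule out every certified input of label $c$ near $u$. For $R\subseteq[d]$, let $g_c^R$ be the same maximum over patterns whose support avoids $R$. These functions are $1/T$-Lipschitz in $u$, and
$$g_c(x,x)=0\ \text{ if }x\in X_c,\qquad g_c^R(z,z)=1\ \text{ if }f(z)\ne c\text{ and }E(z)\cap R=\emptyset. \tag{1}$$
The second identity holds because no point of $X_c$ within distance $T$ of $z$ agrees with $z$ on $E(z)$.

For a pattern $\ell$ of features already checked, we define two scores:
$$v(R;\ell,u)=\mathbb E_{z\sim\mu_\ell}\big[g_1(z,u)-g_1^R(z,u)\big],\qquad m_c(\ell,u)=1-\mathbb E_{z\sim\mu_\ell}\,g_c(z,u).$$

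**SpotCheck.** Fix an integer $K$. Draw independent exponential variables $\xi_{k,R}$ and $\xi_c$ of mean $\sigma=1/(KL)$. They are drawn once and may be public. The tree $\tau_u$ starts from the empty pattern $\ell_0$ and breaks ties in a fixed order.

1. For $k=1,\dots,K$, choose the set $R_k$ of at most $e$ unchecked features that maximizes $v(R;\ell_{k-1},u)+\xi_{k,R}$. Check these features, and add their values to $\ell_{k-1}$ to form $\ell_k$.
2. Output the label $c$ that maximizes $m_c(\ell_K,u)+\xi_c$. We call the other label *rejected*.

**Frequency tree.** For large budgets and any number of labels, we use a single tree. At node $\ell$, it reads the unread feature most likely to lie in $E(z)$ for $z\sim\mu_\ell$. A leaf $\ell$ outputs the label $c$ that maximizes $\mu_\ell(X_c)$.

Reading the features that certificates are likely to use follows Impagliazzo & Rudich (1989) and Smyth (2002). Noisy selection is borrowed from differential privacy (McSherry & Talwar, 2007).

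**Computation cost.** Like Tramèr's reduction, SpotCheck is not efficient in general. The splits of the frequency tree can be estimated by black-box calls to $E$.

## 4 Theoretical Analysis

### 4.1 Two Inequalities

The difficulty is that the input selecting the tree is almost equal to the input it reads. Our first lemma lets us treat them as independent.

**Lemma 1 (Decoupling).** *Let $w\ge1$. For each pattern $P$ of width at most $w$, let $\phi_P:\Omega\to[0,1]$ be $\eta$-Lipschitz, and put $\Phi(z,u)=\max_{P\ni z}\phi_P(u)$. If $z,u$ are independent samples from a product distribution, then*
$$\big|\mathbb E\,\Phi(z,z)-\mathbb E\,\Phi(z,u)\big|\le\eta wL .$$

The proof is in Appendix A. Classical decoupling (de la Peña & Montgomery-Smith, 1995) loses a multiplicative constant that grows with the order. Here the loss is additive. It can also be far below the fluctuation scale $\eta\sqrt d$ of a single $\phi_P$, which is why it applies to budgets below $\sqrt d$.

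The second lemma is known.

**Lemma 2 (Dual BKR; Kahn et al., 2011; Goldstein & Rinott, 2007, Theorem 1.5).** *Let $z,z'$ be independent samples from a product distribution. Let $(F_\alpha)$ and $(G_\beta)$ be finite families of nonnegative functions, depending only on the coordinates in $S_\alpha$ and $S'_\beta$ respectively. Then*
$$\mathbb E\max_{S_\alpha\cap S'_\beta=\emptyset}F_\alpha(z)G_\beta(z')\le\mathbb E\max_{\alpha,\beta}F_\alpha(z)G_\beta(z).$$

We use it as follows. Fix $\ell,u,u'$ and a set $R_0$. Let $R(z,u')$ be the support of a pattern attaining $g_0(z,u')$, with $\operatorname{supp}\ell$ removed. Both $g_0(\cdot,u')$ and $g_1^{R_0}(\cdot,u)$ are maxima of weighted indicators of patterns. Lemma 2, applied to the coordinates outside $\operatorname{supp}\ell$, gives
$$\mathbb E_{z,z'\sim\mu_\ell}\big[g_0(z,u')\,g_1^{R_0\cup R(z,u')}(z',u)\big]\le\mathbb E_{z\sim\mu_\ell}\big[g_0(z,u')\,g_1^{R_0}(z,u)\big]. \tag{2}$$

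### 4.2 Properties of Spot-Check Classifiers

A spot-check classifier can also be run without clean data. Let $f'(u)=\tau_u(u)$, and let $E'(u)$ be the set of features read in that run.

**Property 1 (Detection).** *If $y$ is recovered from $x$ at radius $r$, then $f'(x)=y$ and $x$ is certified for $(f',E')$ at budget $r$.*

**Property 2 (Stability).** *If the recovery is stable, then every $x'\in\mathcal B(x,r)$ either has the same prediction and explanation as $x$, or has a modified feature in $E'(x)\cap E'(x')$.*

To prove both, run $\tau_{x'}$ on $x$ and on $x'$. The runs coincide until a modified feature is read. If none is read, both output $y$ and read the same features. Otherwise, the first modified feature is read in both runs. Under stability, the run on $x$ reads exactly $E'(x)$.

### 4.3 Certified Detection at Every Budget

Our main result is the converse of Property 1.

**Theorem 1.** *Let $f$ have two labels, let $E$ be any attribution method, and let $\delta\in(0,1)$. Put $K=\lceil100e/\delta^2\rceil$ and $T_0=2^{10}eK^3L^2/\delta^2$. There is a spot-check classifier with $eK=O(e^2/\delta^2)$ checks that recovers $f(x)$ from every $x\in X$ outside a set of measure at most $\delta$, at radius*
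$$r=\lfloor TK/T_0\rfloor=\Big\lfloor\Omega\Big(\frac{\delta^6\,T}{e^3L^2}\Big)\Big\rfloor .$$
*If $T\ge T_0$, the recovery can be made stable, at the larger radius $\lfloor\delta T/(64K^2L)\rfloor$.*

For $C$ labels, apply the theorem to each of the $b=\lceil\log_2C\rceil$ label bits with error $\delta/b$. Merging labels preserves certification.

Thus a method that exposes just one modified feature lets us recover the label while leaving almost all modifications unlocated. For $T\ge T_0$, Property 2 also upgrades it to a method that exposes attacks on the explanation alone. The proof is in Appendix B.

### 4.4 Certified Detection Beyond the Robustness Barrier

**Theorem 2.** *For any model, any attribution method and any $1\le w\le d$, the frequency tree $\tau$ of depth $w$ satisfies*
$$\mu\{x\in X:\tau(x)\ne f(x)\}\le2\sqrt{\frac{2e}{\sqrt w}+\frac{\sqrt d+3eL}{T}} .$$

The proof is in Appendix C. Appendix D extends the theorem to uniformly mixing Markov chains.

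Together, the theorems describe the best possible certified accuracy. Fix a distribution of labeled pairs $(x,y)$ with $x\sim\mu$, and define:

- $\mathrm{Cert}(e,T)$, the maximum over all $(f,E)$ of $\Pr[x\in X,\ f(x)=y]$;
- $\mathrm{Check}(w,r)$, the maximum probability of recovering $y$ at radius $r$ with $w$ checks;
- $\mathrm{Tree}(w)$, the best accuracy of a decision tree of depth at most $w$.

**Corollary 1.** *For two labels and every $T$, with $K$ and $r$ as in Theorem 1,*
$$\mathrm{Check}(e,T)\le\mathrm{Cert}(e,T)\le\mathrm{Check}(eK,r)+\delta .$$
*For any number of labels and $T\ge8(\sqrt d+3eL)/\delta^2$,*
$$\mathrm{Tree}(e)\le\mathrm{Cert}(e,T)\le\mathrm{Tree}\big(\lceil256e^2/\delta^4\rceil\big)+\delta .$$

The lower bounds follow from Property 1, and the upper bounds from the two theorems. Trees are certified at every budget. So for $e\le\sqrt d/L$, detecting attacks whose size is a large multiple of $\sqrt d$ is as hard as detecting all attacks, up to squaring $e$.

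## 5 Evaluation on Extremal Examples

**The threshold $\sqrt d$ is optimal.** Let $d$ be even and $x$ uniform on $\{\pm1\}^d$. Take $f(x)=x_1\cdot\mathrm{Maj}(x_2,\dots,x_d)$ and $E\equiv\{1\}$. Every input with $|x_2+\dots+x_d|>2T$ is certified, and these inputs have measure $1-O(T/\sqrt d)$.

A tree of depth $w=o(d)$ has accuracy $1/2+o(1)$, because the bits it reads have sum of order at most $\sqrt w$ and the remaining bits have sum of order $\sqrt d$. No classifier has robust accuracy above $1/2$ even at radius 1, because flipping $x_1$ flips $f$. Hence both parts of the normal form are needed.

**The exponent 2 is optimal.** Take an $e\times e$ grid of independent bits, each equal to 1 with probability $p$, and any number of dummy features. Let $f=1$ if some row is all ones. Choose $p^e=1-2^{-1/e}\in[\frac1{2e},\frac1e]$, so that $f$ is balanced. Report an all-ones row, or one zero from each row. Every input is certified at every budget.

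Resampling one bit changes $f$ with probability at most $2(1-p)p^e\le2\ln(2e)/e^2$. For a balanced function, a depth-$w$ tree has error at least $1/2$ minus $w$ times the largest such probability (O'Donnell et al., 2005, Theorem 3.2). So error $1/4$ requires $w\ge e^2/(8\ln(2e))$. The same bound holds for spot checks at radius $e^2$, since the attacker can zero the grid.

**Some independence is necessary.** Take a root feature and $n$ layers of $3n$ features. Each feature is blank or points into the next layer, except that features of the last layer are blank or hold a binary label. A clean input is a uniformly random path from the root to a uniform label, with all other features blank.

The model follows the pointers. If it reaches a label, it outputs the label and reports that feature. Otherwise it outputs 0 and reports the blank it reached, together with the pointer leading there, if any. When the prediction changes, the reported pattern does not occur in the clean input. So all clean inputs are certified at every budget, with $e=2$.

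Now let the attacker blank the path, using $n+1$ changes, and allow fewer than $n$ checks. A check in a layer whose path position is unknown hits the path with probability at most $1/(2n)$. With probability at least $1/2$ there is no such hit, and then the label is never read. The error is therefore at least $1/4$. Here the naive classifier, with its $\Theta(r)$ checks, is optimal.

## 6 Conclusion and Future Work

For independent features, certified attribution amounts to robust classification plus a few exact reads. Beyond $\sqrt d$ it amounts to a shallow decision tree. These results are structural, and their constants are large. They cover deterministic methods, including exact EnsembleSHAP scores, and randomized methods whose seed the attacker knows. Future directions include: 1) methods with secret random coins; 2) removing the polynomial loss in the radius of Theorem 1; and 3) efficient versions of SpotCheck.

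## A Proof of the Decoupling Inequality

*Proof.* Replace $\phi_P(u)$ by $\phi_P(u^P)$, where $u^P$ is $u$ overwritten with the values of $P$. This preserves the Lipschitz constant and $\Phi(z,z)$, and it changes $\Phi(z,u)$ by at most $\eta w$. It therefore suffices to prove the bound $\eta w(1+\ln d)$ when each $\phi_P$ ignores $\operatorname{supp}P$.

Let $b_1,\dots,b_d$ be independent bits of mean $\rho$. Set $u_i=z_i$ if $b_i=1$, and draw $u_i$ afresh otherwise. Let $\psi(\rho)=\mathbb E\,\Phi(z,u)$. We must bound $|\psi(1)-\psi(0)|$. By multilinearity,
$$\psi'(\rho)=\sum_i\big(\mathbb E[\Phi\mid b_i=1]-\mathbb E[\Phi\mid b_i=0]\big).$$

Let $M_i$ be the maximum of $\phi_P(u)$ over $P\ni z$ with $i\notin\operatorname{supp}P$. Let $N_i$ be the maximum over $P\ni z$ with $i\in\operatorname{supp}P$. Then $M_i$ does not depend on $z_i$, and $N_i$ does not depend on $u_i$. Let $\overline M_i$ be the maximum of $M_i$ over all values of $u_i$, so that $0\le\overline M_i-M_i\le\eta$. We can write
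$$\Phi=M_i+(N_i-\overline M_i)_++\theta_i,\qquad\theta_i=(N_i-M_i)_+-(N_i-\overline M_i)_+\in[0,\eta].$$

The first term ignores $z_i$ and the second ignores $u_i$, so their expectations do not depend on $b_i$. Hence $\psi'=A-B$, where
$$A=\sum_i\mathbb E[\theta_i\mid b_i=1],\qquad B=\sum_i\mathbb E[\theta_i\mid b_i=0].$$
Both lie in $[0,\eta d]$.

If $\theta_i>0$, then $N_i>M_i$, so every maximizing pattern has $i$ in its support. At most $w$ indices have this property. Therefore
$$\rho A+(1-\rho)B=\mathbb E\sum_i\theta_i\le\eta w,$$
and it follows that
$$-\eta w\min\Big\{d,\frac1{1-\rho}\Big\}\le\psi'(\rho)\le\eta w\min\Big\{d,\frac1\rho\Big\}.$$
Each minimum integrates to $1+\ln d$ over $[0,1]$. ∎

## B Proof of Theorem 1

*Proof sketch.* By (1), every input carries full evidence against one of the labels. Lemma 1 transfers this to independent $z$ and $u$. In that setting, (2) shows that SpotCheck finds a label to reject, and the noise makes its choices stable. Success is witnessed by few features of $z$, so Lemma 1 also transfers it back to $z=u$.

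*Proof.* If $T<T_0$, then $\lfloor TK/T_0\rfloor\le\min\{T,K\}$, and the naive classifier of Section 3.2 suffices. Assume $T\ge T_0$, and let $r=\lfloor\delta T/(64K^2L)\rfloor$, which is at least $\lfloor TK/T_0\rfloor$. Then
$$T\ge KL,\qquad 8eKL/\delta\le r\le T/2 .$$

In Steps 1–3, we draw $z,u\sim\mu$ and the noise $\xi$ independently, and run $\tau_u$ on $z$. Given $u$, $\xi$ and the first $k$ rounds, $z$ has law $\mu_{\ell_k}$.

**Step 1: in some round, no set has a large score.** The sets $R_1,\dots,R_K$ are disjoint, so a pattern attaining $g_1(z,u)$ meets at most $e$ of them. For every other $k$, we have $g_1^{R_k}(z,u)=g_1(z,u)$. Hence
$$\sum_{k=1}^K\mathbb E\,v(R_k;\ell_{k-1},u)=\mathbb E\sum_{k=1}^K\big[g_1(z,u)-g_1^{R_k}(z,u)\big]\le e .$$

Let $V_k$ be the largest value of $v(R;\ell_{k-1},u)$ among the candidates of round $k$. Then $V_k\le v(R_k;\ell_{k-1},u)+\max_R\xi_{k,R}$. There are at most $(d+1)^e$ sets of size at most $e$, so the expected maximum noise is at most $\sigma(1+e\ln(d+1))\le e/K$. Thus some $k$ has $\mathbb EV_k\le2e/K$.

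**Step 2: there is evidence against the rejected label.** For this $k$, apply (2) with $\ell=\ell_{k-1}$, $u'=u$ and $R_0=\emptyset$. It shows that $g_0(\cdot,u)$ and $g_1(\cdot,u)$ have covariance at least $-V_k$ under $\mu_\ell$. Equivalently,
$$m_0(\ell,u)\,m_1(\ell,u)\le\mathbb E_{\mu_\ell}\big[(1-g_0)(1-g_1)\big]+V_k .$$

The function $\max\{g_0,g_1\}$ has the form required by Lemma 1, and it equals 1 on the diagonal by (1). So
$$\mathbb E\big[(1-g_0)(1-g_1)\big]\le\mathbb E\big[1-\max\{g_0,g_1\}\big]\le eL/T\le e/K .$$
Since $\min\{m_0,m_1\}\le\sqrt{m_0m_1}$, we obtain $\mathbb E\min_cm_c(\ell_{k-1},u)\le\sqrt{3e/K}$. Given $u$ and $\xi$, each $m_c(\ell_j,u)$ is a martingale in $j$. By concavity of the minimum, the same bound holds at $\ell_K$.

The rejected label $\bar c$ satisfies $m_{\bar c}\le\min_cm_c+\max\{\xi_0,\xi_1\}$ at $\ell_K$. Therefore
$$\mathbb E\big[1-g_{\bar c}(z,u)\big]=\mathbb E\,m_{\bar c}(\ell_K,u)\le\sqrt{3e/K}+1/K\le\delta/4 .$$
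By Markov's inequality, $g_{\bar c}(z,u)>1/2$ except with probability $\delta/2$.

**Step 3: the run is stable.** Suppose independent exponentials of mean $\sigma$ are added to fixed scores. Condition on the noise of all candidates but one. The probability that this candidate wins by more than $\gamma$ is at least $\exp(-\gamma/\sigma)$ times the probability that it wins. Summing over candidates, the winner's lead is at most $\gamma$ with probability at most $\gamma/\sigma$.

Each of the $K+1$ choices uses fresh noise. Taking $\gamma=8r/T$, all leads exceed $\gamma$ except with probability $16K^2Lr/T\le\delta/4$. The scores are $2/T$-Lipschitz in $u$. So in this event, by induction on the rounds, all trees $\tau_{u'}$ with $u'\in\mathcal B(u,2r)$ have the same run on $z$.

Let $\mathcal G$ be the set of pairs $(z,u)$ for which all these runs coincide and $g_{\bar c}(z,u)>1/2$. By averaging, we can fix $\xi$ so that $\Pr[\mathcal G]\ge1-3\delta/4$.

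**Step 4: returning to the diagonal.** Call $(z,u)$ *good* if all $\tau_{u'}$ with $u'\in\mathcal B(u,r)$ have the same run on $z$, and their rejected label satisfies $g_{\bar c}(z,u)>0$. For each pattern $P$ of width at most $e(K+1)$, define
$$B_P=\{u:(z',u)\text{ is not good for some }z'\in P\},\qquad\phi_P(u)=\min\{1,\operatorname{dist}(u,B_P)/r\}.$$
Let $\Phi(z,u)=\max_{P\ni z}\phi_P(u)$. If $\Phi(x,x)>0$, then $(x,x)$ is good.

We claim that $\Phi=1$ on $\mathcal G$. Given $(z,u)\in\mathcal G$, let $P$ combine $\ell_K$ with a pattern attaining $g_{\bar c}(z,u)$. Take any $z'\in P$ and $u'\in\mathcal B(u,r)$. On $z$, every tree indexed by $\mathcal B(u',r)\subseteq\mathcal B(u,2r)$ reads only $\operatorname{supp}\ell_K$, so it has the same run on $z'$ as on $z$. Moreover,
$$g_{\bar c}(z',u')\ge g_{\bar c}(z,u)-r/T>0 .$$
So $(z',u')$ is good. This shows $\operatorname{dist}(u,B_P)>r$, which proves the claim.

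Lemma 1 with $\eta=1/r$ now gives
$$\Pr_{x\sim\mu}[(x,x)\text{ is good}]\ge\mathbb E\,\Phi(x,x)\ge1-\frac{3\delta}4-\frac{e(K+1)L}{r}\ge1-\delta .$$
Finally, suppose $x\in X$ and $(x,x)$ is good. By (1), $g_{f(x)}(x,x)=0$, so $f(x)$ is not the rejected label. Thus $f(x)$ is recovered stably at radius $r$. ∎

## C Proof of Theorem 2

We first show that certifying both labels forces some feature to be reported often.

**Lemma 3.** *Let $f$ have two labels and let $\ell$ be a pattern. Suppose that, for $z\sim\mu_\ell$, each $i\notin\operatorname{supp}\ell$ lies in $E(z)$ with probability at most $\pi$. Then*
$$\mu_\ell(X_0)\,\mu_\ell(X_1)\le\beta(\pi):=2\sqrt{e\pi}+\frac{\sqrt d+3eL}{T}.$$

*Proof.* Let $z,u,u'\sim\mu_\ell$ be independent. Put $\zeta=eL/T$ and fix $\epsilon>0$. For $R\subseteq[d]\setminus\operatorname{supp}\ell$, define $a(R)=\mathbb E\,g_1^R(z,u)$, and let $R_0$ minimize $a(R)+\epsilon|R|/e$. Then
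$$|R_0|\le e/\epsilon,\qquad a(R_0\cup R)\ge a(R_0)-\epsilon\quad\text{whenever }|R|\le e .$$

Write $h=g_1^{R_0}$. Averaging (2) over $u$ and $u'$ gives $\mathbb E[g_0(z,u')h(z,u)]\ge\mathbb Eg_0\cdot\mathbb Eh-\epsilon$. Equivalently,
$$(1-\mathbb Eg_0)(1-\mathbb Eh)\le\mathbb E\big[(1-g_0(z,u'))(1-h(z,u))\big]+\epsilon. \tag{3}$$

For the left side, Lemma 1 and (1) give $1-\mathbb Eg_c\ge\mu_\ell(X_c)-\zeta$. Since $h\le g_1$, the left side of (3) is at least $\mu_\ell(X_0)\mu_\ell(X_1)-2\zeta$.

For the right side, fix $z$. By the Efron–Stein inequality, the $1/T$-Lipschitz function $g_0(z,\cdot)$ has variance at most $d/(2T^2)$. Replacing $u'$ by $u$ therefore costs at most $\sqrt d/T$. Next, Lemma 1 gives
$$\mathbb E\big[(1-g_0(z,u))(1-h(z,u))\big]\le\mathbb E\big[1-\max\{g_0,h\}(z,z)\big]+\zeta .$$
By (1), the last maximum equals 1 unless $E(z)$ meets $R_0$. That event has probability at most $e\pi/\epsilon$.

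Combining these bounds,
$$\mu_\ell(X_0)\mu_\ell(X_1)\le\epsilon+e\pi/\epsilon+\sqrt d/T+3\zeta .$$
Taking the infimum over $\epsilon$ proves the lemma. ∎

*Proof of Theorem 2.* At a node $\ell$, let $\pi(\ell)$ be the largest reporting probability of an unread feature. Let $p_c=\mu_\ell(X_c)$, $s=\sum_cp_c$ and $p^*=\max_cp_c$. If $\ell$ were a leaf, the misclassified certified inputs would have mass $s-p^*$ under $\mu_\ell$.

Merge the labels into two groups by independent fair coins. Certified inputs remain certified, so Lemma 3 applies to every merging. Averaging over mergings gives $\frac14\sum_{c\ne c'}p_cp_{c'}\le\beta(\pi(\ell))$, where the sum is over ordered pairs. Therefore
$$(s-p^*)^2\le s(s-p^*)\le s^2-\sum_cp_c^2\le4\beta(\pi(\ell)).$$

Let $\ell_0,\dots,\ell_w$ be the path of $z\sim\mu$. The sum $\sum_{k<w}\mathbb E\,\pi(\ell_k)$ is the expected number of features read that lie in $E(z)$, so it is at most $e$. Hence some level $k$ has $\mathbb E\,\pi(\ell_k)\le e/w$. By Jensen's inequality, the tree cut at this level has error at most $2\sqrt{\beta(e/w)}$. Further splitting cannot increase the error, because the leaves are labeled optimally. ∎

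## D Extension to Markov Chains

**Proposition 1.** *Let $\mu$ be a Markov chain whose transition probabilities satisfy $\kappa\nu_i(b)\le p_i(a,b)\le\nu_i(b)/\kappa$, for some probability vectors $\nu_i$ and some $\kappa\in(0,1]$. Define the frequency tree using the conditional laws $\mu_\ell$. Then Theorem 2 holds with its bound multiplied by $O(\Delta)$, where $\Delta=\lceil2\kappa^{-2}\ln d\rceil$.*

*Proof.* We may assume $T\ge\Delta$, since otherwise the bound is trivial. Fix $\ell$ of positive probability. Under $\mu_\ell$, the input is a Markov chain with transitions proportional to $p_i(a,b)h_i(b)$. Here $h_i(b)$ is the probability of matching $\ell$ at positions $i,\dots,d$ when starting from $z_i=b$. These transitions are at least $\kappa^2\nu_i'(b)$, where $\nu_i'$ is the probability vector proportional to $\nu_ih_i$.

We can therefore generate $\mu_\ell$ as $z_i=\omega_i(z_{i-1})$, using independent random maps $\omega_i$ that are each constant with probability at least $\kappa^2$. The map $\omega_1$ is always constant. For $i\in\operatorname{supp}\ell$, the map $\omega_i$ is the fixed constant prescribed by $\ell$.

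Define $\Gamma_i(\omega)$ by applying, to a fixed state, only the maps with indices in the window $(i-\Delta,i]\cap[d]$. Then $\Gamma(\omega)=z$ except with probability $d(1-\kappa^2)^\Delta\le1/d$.

On the product space of the maps, consider the model $f\circ\Gamma$. Let its attribution method report the windows of the features in $E(\Gamma(\omega))\setminus\operatorname{supp}\ell$. This list has size at most $e\Delta$, and it contains any given index with probability at most $\Delta(\pi(\ell)+1/d)$.

Changing one map changes at most $\Delta$ features, and every changed feature has a changed map in its window. So $\omega$ is certified at budget $\lfloor T/\Delta\rfloor$ whenever $\Gamma(\omega)\in X$. For two labels, Lemma 3 gives
$$\mu_\ell(X_0)\mu_\ell(X_1)\le2\Delta\sqrt{e\big(\pi(\ell)+1/d\big)}+\frac{\sqrt d+3e\Delta L}{\lfloor T/\Delta\rfloor}+\frac2d .$$
The proof of Theorem 2 uses independence only through Lemma 3. Substituting this bound and using $1/d\le e/w$ gives the claim. ∎
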